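# Limits of Parallel Training: A Second-Order Barrier for Fine-Tuning and Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed federated learning minimizes the sum of a federated and a centralized loss. Parallel Training trains on the two separately and merges the results. Its convergence bound has a term proportional to the gradient dissimilarity $G$. We show that, at high accuracy and with a bounded merging learning rate, no schedule of multi-step gradient descent runs and weighted averages improves this term in the worst case. This holds for strongly convex, convex and non-convex losses, even if the schedule keeps arbitrarily many checkpoints and knows both losses.

Lipschitz Hessians improve the optimal number of rounds from $\epsilon^{-1/2}$ to $\epsilon^{-1/4}$ for strongly convex losses, and from $\epsilon^{-3/2}$ to $\epsilon^{-5/4}$ for non-convex losses. The convex rate stays at $\epsilon^{-3/2}$. Further smoothness improves none of these exponents. For $M$ strongly convex quadratics trained by gradient flow and plainly averaged, we prove a lower bound of order $\min\{\epsilon^{-1/2},\sqrt M\epsilon^{-1/4}\}$. It is attained both for fixed $M$ and for large $M$.

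## 1 Introduction

Mixed federated learning (mixed FL), introduced by Augenstein et al. [1], trains a model $x$ on a federated loss held by clients and a centralized loss held by the server:

$$f(x)=f_{\rm f}(x)+f_{\rm c}(x).$$

Their simplest algorithm, Parallel Training (PT), trains a copy of the model on each loss and merges the updates. Their two Gradient Transfer algorithms also add a gradient of one loss to the steps taken on the other. For $\beta$-smooth, $\mu$-strongly convex losses with exact gradients, the bound for Gradient Transfer is $\tilde O(\beta/\mu)$ rounds. The bound for PT has the additional term $G\sqrt\beta/(\mu\sqrt\epsilon)$.

PT leaves both training procedures unchanged, so it would be useful to remove this term without transferring gradients. There are two natural ways to try.

**Using a better schedule.** One can alternate between the losses, vary the lengths of runs, tune the merging weights, or return to old checkpoints. A lower bound for one algorithm does not exclude these options.

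**Using smoother losses.** PT is a first-order splitting method. On smooth problems, higher-order splitting methods are much more accurate.

We determine what both can achieve by bounding the set of *all* models that training and averaging can reach in $T$ rounds.

**Contributions**

- We show that the $G$-term of PT is optimal among all such schemes, up to an absolute constant and for small $\epsilon$, in all three convexity settings. The hard losses have two variables and differ by a linear function. [Section 4; Theorem A.1]
- We find the optimal rates for losses with Lipschitz Hessians, and show that infinitely smooth losses are as hard. [Theorems A.1 and A.2]
- We give two quadratics whose joint minimizer no finite schedule of gradient flows and averages reaches from a given start. We also show how the cost grows with the number of populations. [Theorem A.4]

## 2 Algorithms

We write $f=\frac1M\sum_{i=1}^M f_i$, with each $f_i$ being $\beta$-smooth. Mixed FL is the case $M=2$, $f_1=2f_{\rm f}$, $f_2=2f_{\rm c}$. This rescaling changes $\beta$ and $\mu$ by a factor of two. Larger $M$ covers the multiple populations proposed in [1, Section 6].

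**Definition 2.1 (runs and updates).** A *run* of duration $\tau$ on $f_i$ is one of the following:

- gradient descent with steps $0<\eta_k\le1/\beta$, where $\sum_k\eta_k=\tau$ and $\max_k\eta_k\le\tau/2$;
- gradient flow $\dot x=-\nabla f_i(x)$ for time $\tau$.

Fix a maximum gain $\Gamma\ge1$. If a run leads from $x$ to $x'$, then $x+\gamma(x'-x)$ is an *update* of $x$. Here either $0\le\gamma\le1$, or $1<\gamma\le\Gamma$ and $\gamma\tau\le1/\beta$.

Any $K\ge2$ equal steps of size at most $1/\beta$ form a run. Single steps must be excluded, because PT with $K=1$ is gradient descent on $f$. The bounds of [1] also take $K\ge2$.

**Definition 2.2 (reachable models).** Let $\mathcal R_0=\{x^{(0)}\}$. Let $\mathcal R_{t+1}$ be the convex hull of all updates of all points of $\mathcal R_t$. A *train-and-average scheme* with $T$ rounds is any procedure whose output lies in $\mathcal R_T$.

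The definition places no limit on how a schedule is chosen. It includes the following algorithms.

- **Parallel Training** performs one run on each loss from the current model and averages the updates. With SGD as every optimizer, the version in [1] has $\Gamma=2\eta_{\rm m}\eta_{\rm s}$ for merging and server learning rates $\eta_{\rm m},\eta_{\rm s}\ge1$. The step-size condition of [1, Theorem B.1] implies ours.
- **Central-then-FL training** pre-trains on one loss and fine-tunes on the other. It may be repeated and combined with checkpoint averaging.
- **Symmetric sweeps** choose a uniformly random order of the losses. They follow each gradient flow for time $\tau$ in that order, and then in the reverse order. One sweep takes at most $2M$ rounds.

## 3 Related Work

The closest lower bounds concern specific algorithms. Karimireddy et al. [2] prove an $\Omega(G^2/(\mu T^2))$ error bound for FedAvg, allowing adaptive step sizes but non-adaptive averaging weights. Woodworth et al. [3], Glasgow et al. [4] and Patel et al. [5] develop sharp heterogeneity bounds for FedAvg with a fixed step size. Those of [5] also cover clients with identical Hessians. Li and Lyu [6] treat sequential FL. As in these works, our examples use changes of curvature to turn local drift into bias. Our bounds apply to every schedule at once, including schedules tailored to the instance.

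Algorithm-independent bounds, such as those of Arjevani and Shamir [7], also apply to methods that exchange gradients. They therefore cannot show a polynomial dependence on $1/\epsilon$ for smooth strongly convex losses. For SGD without replacement, Rajput et al. [8] and Cha et al. [9] prove lower bounds over all permutations. Their setting has one trajectory, a constant step size, and one step per loss in each epoch.

Symmetric sweeps are Strang splitting [10], and reversing a random order is the FlipFlop idea of [8]. Sheng [11] and Suzuki [12] showed that splitting formulas with positive coefficients have order at most two, which suggested our results. Their barrier concerns the Taylor expansion of a fixed formula. It does not rule out an instance-dependent schedule that leaves the gradient flow and still reaches the minimizer. Our argument is closer to the quadratic obstructions of control theory [13], where a squared state variable forces a drift of one sign.

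## 4 Convergence

### 4.1 Preliminaries

We assume that $f$ has a minimizer $x^*$, and write $f^*=f(x^*)$. We use bounded gradient dissimilarity, or $(G,B)$-BGD [2], with $G>0$ and $B\ge1$:

$$\frac1M\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2\qquad\text{for all }x.$$

For $M=2$ this is [1, Definition 4.2] with equal weights. Gradients are exact throughout. Identical clients with exact gradients satisfy the IID and variance assumptions of [1], so our lower bounds apply there.

In the convex settings, each $f_i$ is convex or $\mu$-strongly convex, and $\|x^{(0)}-x^*\|\le D$. An *$\epsilon$-solution* then satisfies $f(x)-f^*\le\epsilon$. In the non-convex setting, $f(x^{(0)})-f^*\le F$, and an $\epsilon$-solution satisfies $\|\nabla f(x)\|^2\le\epsilon$.

Let $T(\epsilon)$ be the least $T$ for which $\mathcal R_T$ contains an $\epsilon$-solution. The letters $c,C$ denote positive absolute constants. "Small $\epsilon$" means below a threshold that depends on the other parameters, but not on the dimension.

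### 4.2 Bounds

**Table 1.** Worst-case order of $T(\epsilon)$ for $M=2$, $\Gamma=1$, any fixed $B\ge1$ and small $\epsilon$. The first row assumes $\beta\ge C\mu$. The last column assumes $\rho\ge\beta/D$ in the convex row and $\rho\ge\beta^2/G$ in the others. Theorems are in Appendix A.

| | $\beta$-smooth | Also $\rho$-Lipschitz Hessians |
|---|---|---|
| $\mu$-strongly convex | $\dfrac{G\sqrt\beta}{\mu\,\epsilon^{1/2}}$ | $\dfrac{G\sqrt\rho}{\mu^{5/4}\epsilon^{1/4}}$ |
| Convex | $\dfrac{G\sqrt\beta D^2}{\epsilon^{3/2}}$ | $\dfrac{G\sqrt\beta D^2}{\epsilon^{3/2}}$ |
| Non-convex | $\dfrac{G\beta F}{\epsilon^{3/2}}$ | $\dfrac{G\sqrt\rho F}{\epsilon^{5/4}}$ |

**No schedule improves on PT for $\beta$-smooth losses.** PT attains the first column. These are the $G$-terms of [1, Table 1], which prints the last two without the factors $D^2$ and $\sqrt\beta F$. Our lower bounds show that those factors are needed. A maximum gain $\Gamma$ divides this column by $\Gamma$, and by no more.

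**Smoothness helps only up to second order.** Symmetric sweeps attain the two improved entries. The lower bounds in the last column hold for $C^\infty$ losses whose derivatives of each order $k\ge2$ are bounded independently of $\epsilon$.

**Gradient Transfer is faster than the whole class.** With exact gradients, the bounds of [1] for Gradient Transfer are $\tilde O(\beta/\mu)$, $O(\beta D^2/\epsilon)$ and $O(\beta F/\epsilon)$. Each is polynomially smaller than both entries in its row.

**The second-order gain requires few populations.** Put $\kappa=\beta/\mu$ and $\Lambda=G/\sqrt{\beta\epsilon}$. For quadratics trained by gradient flow with $\Gamma=1$, allowing $B=\sqrt\kappa$, Theorem A.4 gives the lower bound

$$c\,\kappa\min\{\Lambda,\sqrt{M\Lambda}\}.$$

Symmetric sweeps attain it for fixed $M$, and PT attains it for $M\ge\Lambda$.

## 5 Examples

This section describes the hard instances informally. The proofs are in Appendix B.

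### 5.1 Two Losses That Differ by a Linear Function

Take $f_1=h(y,z)-Gy$ and $f_2=h(y,z)+Gy$. Reaching the minimizer requires progress in $z$. We choose $h$ so that $z$ can advance only inside a narrow strip $|y|<a$, and retreats outside it. Either loss moves $y$ across the strip at speed about $G$, so a run contains only $O(a/G)$ useful time. Averaging can return $y$ to the strip, but it cannot increase the largest value of $z$.

Smoothness determines how narrow the strip can be. Since the retreat is driven by a term proportional to $y^2$, bounds on derivatives beyond the third do not change the order of its width.

### 5.2 Least Squares with Several Populations

For quadratics, we construct a convex function $\Psi$ with $\Psi(x^*)=0$ and $\Psi(x^{(0)})<0$. Averaging cannot raise the maximum of $\Psi$, and each run raises it only slightly as it approaches zero. With $M$ losses there are $M$ directions of drift, all of which contribute to the retreat. This narrows the strip by a factor $\sqrt M$, until convexity of $\Psi$ prevents further narrowing.

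## 6 Conclusion

The dissimilarity term of PT is a cost shared by all train-and-average schemes. With few populations, smooth losses allow one improvement of order, and no second one.

The results have limits. They do not cover unbounded gains, general negative merging weights, local momentum, proximal terms or coordinatewise adaptive optimizers. Server momentum is covered only as in Corollary A.3. The quadratic lower bound is for gradient flow, and we have not shown it tight when $M$ grows with $1/\epsilon$ while staying far below $\Lambda$.

## A Convergence Theorems

### A.1 Two Losses

**Theorem A.1 (lower bounds).** Fix an entry $\mathcal T$ of Table 1, its parameters, and $\Gamma\ge1$. In the first row assume $\beta\ge C\mu$. For the convex entry of the last column assume $\rho\ge\beta/D$. For small $\epsilon$, there are two losses on $\mathbb R^2$ in the corresponding class, satisfying $(G,1)$-BGD, such that

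$$T(\epsilon)\ge c\,\mathcal T/\Gamma.$$

In the last column the losses are $C^\infty$, and their derivatives of each order $k\ge2$ are bounded independently of $\epsilon$.

**Theorem A.2 (upper bounds).** Assume $(G,B)$-BGD, and let $\epsilon$ be small. With durations that depend only on the parameters, the following hold.

1. For any $M$, PT with gain $\Gamma$ visits an $\epsilon$-solution within $C\mathcal T/\Gamma$ rounds, where $\mathcal T$ is the entry in the first column. The threshold on $\epsilon$ does not depend on $M$.
2. For $M=2$ and $\rho$-Lipschitz Hessians with $\rho\ge\beta^2/G$, symmetric sweeps in a fixed order visit an $\epsilon$-solution within $C\mathcal T$ rounds. Here $\mathcal T$ is the strongly convex or non-convex entry of the last column.

**Corollary A.3 (total merging weight).** Consider the general convex instance of Theorem A.1. Let $\Delta_j$ be displacements of runs started anywhere within distance $3D/2$ of $x^*$. If $w_j\ge0$ and $x^{(0)}+\sum_jw_j\Delta_j$ is an $\epsilon$-solution, then

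$$\sum_jw_j\ge c\,G\sqrt\beta D^2/\epsilon^{3/2}.$$

For example, PT with gain $\Gamma$ and heavy-ball server momentum $\theta\in[0,1)$ has $\sum_jw_j\le\Gamma T/(1-\theta)$.

### A.2 Quadratic Losses

Let $T_{\rm flow}(\epsilon)$ denote $T(\epsilon)$ when $\Gamma=1$ and all runs are gradient flows. Recall that $\kappa=\beta/\mu$ and $\Lambda=G/\sqrt{\beta\epsilon}$.

**Theorem A.4.** Let $M\ge2$ and $\kappa\ge32$.

1. There are $M$ quadratics on $\mathbb R^M$, each $\beta$-smooth and $\mu$-strongly convex, that satisfy $(G,\sqrt\kappa)$-BGD, and a start at distance $G/\sqrt{\beta\mu}$ from $x^*$, such that
$$T_{\rm flow}(\epsilon)\ge c\,\kappa\min\{\Lambda,\sqrt{M\Lambda}\}\qquad\text{whenever }\Lambda\ge C.$$
The instance does not depend on $\epsilon$. In particular, $x^*$ is never reached.
2. For all $\beta$-smooth, $\mu$-strongly convex quadratics with $(G,B)$-BGD, we have $T_{\rm flow}(\epsilon)\le C\kappa\Lambda$ for small $\epsilon$, uniformly in $M$. Also $T_{\rm flow}(\epsilon)\le C\kappa\sqrt{M\Lambda}$ for small $\epsilon$, with a threshold that may depend on $M$.

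## B Proofs of the Lower Bounds

### B.1 Additional Definitions and Lemmas

For losses on $\mathbb R^2$, put $\zeta_t=\sup\{z:(y,z)\in\mathcal R_t\}$. This sequence is nondecreasing, since $\gamma=0$ is allowed.

**Lemma B.1 (one round progress).** Let $h(y,z)$ be $\beta$-smooth with $y\,\partial_yh\ge0$ everywhere. Set $f_1=h-Gy$ and $f_2=h+Gy$. Let $a,s,r>0$ and $\ell\in\mathbb R$. Suppose that, whenever $|z-\ell|\le2r$,

$$-\partial_zh\le s\ \text{ for all }y,\qquad-\partial_zh\le-s\ \text{ for }|y|\ge a.\tag{1}$$

Put $\delta=8sa/G$, and suppose that

$$\beta a\le G/2,\qquad6s/\beta\le r,\qquad\Gamma\delta\le r/2.\tag{2}$$

Then:

(a) A run starting at $z_0\le\ell+r$ ends with $z\le\max\{z_0,\ell-r\}+\delta$.

(b) If $\zeta_0\le\ell$ and $\zeta_T>\ell+r$, then at least $rG/(16\Gamma sa)$ indices $t<T$ have $\zeta_t\in(\ell,\ell+r]$.

*Proof.* Translate so that $\ell=0$. The hypotheses are preserved by $y\mapsto-y$, so consider a run on $f_1$. Gradient flow is a limit of equal-step runs of the same duration. It therefore suffices to treat iterates $(y_k,z_k)$, $0\le k\le K$. For $\eta\le1/\beta$, smoothness makes both maps

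$$y\mapsto y-\eta\,\partial_yh(y,z),\qquad z\mapsto z-\eta\,\partial_zh(y,z)\tag{3}$$

nondecreasing.

*Motion in $y$.* The sign condition gives $\partial_yh(0,z)=0$, and so $\partial_yh\le\beta a\le G/2$ for $y\le a$. Thus $y_k\le a$ implies $y_{k+1}\ge y_k+\eta_kG/2$. By (3), $y_k\ge a$ implies $y_{k+1}\ge a$.

Call step $k$ *inside* if $|y_k|<a$. The inside steps are consecutive, and all but the last have total duration at most $4a/G$.

*The run stays at $z\le2r$.* Suppose $z_0,\dots,z_{n-1}\le2r$. Let $j\le n$ be the least index such that $z_j,\dots,z_{n-1}\ge-2r$. If $j>0$, then $z_{j-1}<-2r$, so (1) and (3) give

$$z_j\le-2r+s/\beta.\tag{4}$$

In either case $z_j\le r$. Among steps $j,\dots,n-1$, only inside steps can raise $z$. Hence $z_n\le r+s(4a/G+1/\beta)\le2r$, and the claim follows by induction.

*Proof of (a).* Take $n=K$ above. If $j>0$ and the steps from $j$ on have total duration at most $2/\beta$, then (4) gives $z_K\le-2r+3s/\beta\le-r$.

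Otherwise, no step from $j$ on is longer than the other steps from $j$ on together. This holds by Definition 2.1 if $j=0$, and by $\eta_k\le1/\beta$ if $j>0$. Among these steps, let $\eta^*$ be the last inside step, or zero if there is none. Let $I$ be the duration of the other inside steps, and $O$ the duration of the remaining steps. Then $\eta^*\le I+O$, so

$$z_K-z_j\le s(I+\eta^*-O)\le2sI\le\delta.$$

Since $z_j\le\max\{z_0,-r\}$, this proves (a).

*Proof of (b).* Let $u\in[0,r]$. We claim that every update of a point with $z_0\le u$ has $z\le u+\Gamma\delta$. This follows from (a) if $\gamma\le1$ or $z_0\ge-r$.

In the remaining case, $z_0<-r$ and $\tau\le\gamma\tau\le1/\beta$. Put $s'=s+\beta\max\{-2r-z_0,0\}$. By (1) and smoothness, $-\partial_zh\le s'$ for $z\in[z_0,0]$. Also,

$$z_0+s'/\beta=\max\{z_0,-2r\}+s/\beta<0.$$

Induction using (3) gives $z_k\le z_0+s'\sum_{l<k}\eta_l$. The update therefore has $z\le z_0+\gamma\tau s'<0$, which proves the claim.

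Convex combinations preserve upper bounds on $z$. Let $t_0$ be the last index with $\zeta_{t_0}\le0$. The claim gives $0<\zeta_{t_0+n}\le n\Gamma\delta\le r$ for $1\le n\le\lfloor r/(\Gamma\delta)\rfloor$. There are at least $r/(2\Gamma\delta)$ such $n$. ∎

For these losses $f=h$ and $\frac12\sum_i\|\nabla f_i\|^2=G^2+\|\nabla f\|^2$. So $(G,1)$-BGD holds.

### B.2 Proof of Theorem A.1

#### B.2.1 Convex Cases

Let $\chi$ be the convolution of $\max\{|\cdot|,1/2\}$ with an even smooth probability density supported in $[-1/4,1/4]$. It is smooth, even, convex and constant near zero. Moreover $\chi(t)\ge|t|$, with equality for $|t|\ge1$. Define

$$N(u,t)=\chi\big(\sqrt{u^2+t^2}\big)+t.$$

This function is smooth, convex and nonnegative, and its derivatives of each order $k\ge1$ are bounded. For $t\le-1$ we have $N(0,t)=0$. For $-5\le t\le-1$,

$$\partial_tN=1-\frac{|t|}{\sqrt{u^2+t^2}}\ge\frac{u^2}{2(u^2+t^2)}\ge\frac{\min\{u^2,1\}}{52}.\tag{5}$$

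For $L,m>0$, set

$$h(y,z)=c_0\beta L^2\,N\!\left(\frac yL,\frac zL-1\right)+\frac m2(y^2+z^2),\qquad x^{(0)}=(0,-D).$$

Choose the absolute constant $c_0\le1/2$ so that the first term has second derivative of norm at most $\beta/2$ and third derivative of norm at most $\beta/L$. Suppose $m\le c_0\beta/416$. Then $h$ is $\beta$-smooth, $m$-strongly convex and even in $y$, so $y\,\partial_yh\ge0$. Its minimum is $h(0)=0$.

Put $r=2\sqrt{\epsilon/m}$, and suppose $r\le\min\{L,D/2\}$. Every $\epsilon$-solution has $z>-r$. For $-4r\le z\le0$, inequality (5) gives

$$-\partial_zh\le4mr-\frac{c_0\beta L}{52}\min\{y^2/L^2,1\}.$$

Take

$$\ell=-2r,\qquad s=4mr,\qquad a^2=\frac{416\,mrL}{c_0\beta}\le L^2.$$

Then (1) holds and $6s/\beta\le r$. The other conditions in (2) read $\beta a\le G/2$ and $64\Gamma ma\le G$, and both hold once $a$ is small. Lemma B.1(b) yields

$$T(\epsilon)\ge\frac{G}{64\Gamma ma}\ge\frac{c\,G\sqrt\beta}{\Gamma m\sqrt{mrL}}.\tag{6}$$

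We use three choices of parameters.

| Case | $m$ | $L$ | $mrL$ |
|---|---|---|---|
| Strongly convex, first column | $\mu$ | $r$ | $4\epsilon$ |
| Strongly convex, last column | $\mu$ | $\beta/\rho$ | $2\sqrt{\mu\epsilon}\,\beta/\rho$ |
| Convex, both columns | $16\epsilon/D^2$ | $D$ | $8\epsilon$ |

In each case $a\to0$ as $\epsilon\to0$, and the conditions on $m$ and $r$ hold for small $\epsilon$. Substitution in (6) gives the entries of Table 1. In the last two cases $L$ does not depend on $\epsilon$ and $\beta/L\le\rho$, which gives the derivative bounds. ∎

*Proof of Corollary A.3.* Here $r=D/2$. Since $-\partial_zh$ is nonincreasing in $z$, condition (1) holds for every $\ell\ge-2r$. Each run starts at some $z_0\ge-3r$. Lemma B.1(a), with $\ell=\max\{z_0,-2r\}$, shows that it raises $z$ by at most $\delta$. An $\epsilon$-solution requires a total rise above $r$. Hence $\sum_jw_j>r/\delta=G/(32ma)$, which is the stated order. ∎

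#### B.2.2 Non-Convex Case

Let $p(t)=\sqrt{1+t^2}-1$ and $q(t)=p'(t)^2=t^2/(1+t^2)$. Put $s=3\sqrt\epsilon$, $Z=F/(2s)$ and $g=c_1\beta L$, where $L$ is chosen below so that $g\ge8s$. Define

$$h(y,z)=sZ\,p\!\left(\frac zZ-2\right)+gL\left[p\!\left(\frac yL\right)+q\!\left(\frac yL\right)\left(1+\sin\frac zL\right)\right],\qquad x^{(0)}=0.$$

Choose the absolute constant $c_1\le1/2$ so that the second term has second derivative of norm at most $\beta/2$ and third derivative of norm at most $\beta/(2L)$. Each derivative of order $k\ge2$ of the first term tends to zero uniformly as $\epsilon\to0$. So for small $\epsilon$, the function $h$ is $\beta$-smooth with a $(\beta/L)$-Lipschitz Hessian.

We have $y\,\partial_yh\ge0$. The minimum is $h(0,2Z)=0$, and $h(0)=(\sqrt5-1)F/2\le F$.

*There is no $\epsilon$-solution with $z\le Z$.* In this region the first term has slope at most $-s/\sqrt2$. If $g\,q(y/L)\le s/3$, then $|\partial_zh|\ge s/\sqrt2-s/3>\sqrt\epsilon$. Otherwise,

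$$|\partial_yh|\ge g\sqrt{q(y/L)}\ge g\,q(y/L)>\sqrt\epsilon.$$

*Counting rounds.* Take

$$\ell_j=2\pi jL\quad(j\ge0),\qquad r=L/2,\qquad a=L\sqrt{8s/g}\le L.$$

For $|z-\ell_j|\le2r$ we have $\cos(z/L)\ge1/2$, so $-\partial_zh\le s-g\,q(y/L)/2$. For $|y|\ge a$ we have $q(y/L)\ge4s/g$. Thus (1) holds at every $\ell_j$. The condition $g\ge8s$ gives $6s/\beta\le r$.

For the first column, take $L=8s/(c_1\beta)$, so that $a=24\sqrt\epsilon/(c_1\beta)$. For the last column, take $L=\beta/\rho$, so that $a=\sqrt{24/(c_1\rho)}\,\epsilon^{1/4}$. In both cases, small $\epsilon$ ensures $g\ge8s$, condition (2), and $Z\ge5L$.

At least $Z/(7L)$ of the disjoint intervals $(\ell_j,\ell_j+r]$ lie in $[0,Z]$. Adding the counts from Lemma B.1(b) gives

$$T(\epsilon)\ge\frac Z{7L}\cdot\frac{rG}{16\Gamma sa}\ge\frac{c\,GF}{\Gamma\epsilon a}.$$

The two values of $a$ give the two entries. In the last column $L$ is fixed, so the derivative bounds do not depend on $\epsilon$. ∎

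### B.3 Proof of Theorem A.4(1)

**The instance.** Put

$$b=\beta/2,\qquad m=2\mu,\qquad\lambda=\sqrt{\beta\mu}/2,\qquad v=G/2,\qquad L=v/\lambda.$$

Then $\lambda^2=bm/4$ and $b\ge8m$. We work in the $M$-dimensional space of points $x=(y,z)$ with $y\in\mathbb R^M$, $\sum_jy_j=0$ and $z\in\mathbb R$. Define

$$f_i(y,z)=\frac b2\|y\|^2+\frac m2z^2+(\lambda z-v)y_i,\qquad x^{(0)}=(0,-L).$$

Their average is $f=\frac b2\|y\|^2+\frac m2z^2$, so $x^*=0$. Since

$$|2\lambda zy_i|\le\tfrac12(b\|y\|^2+mz^2),\tag{7}$$

every Hessian has its eigenvalues in $[\mu,\beta]$. With $u_i=e_i-\frac1M\mathbf 1$, the gradient flow of $f_i$ is

$$\dot y=-by+(v-\lambda z)u_i,\qquad\dot z=-mz-\lambda y_i.\tag{8}$$

Using $\|\nabla f\|\ge m\|x\|$, we obtain

$$\frac1M\sum_i\|\nabla f_i\|^2\le\|\nabla f\|^2+2v^2+2\lambda^2\|x\|^2\le G^2+(1+\kappa/8)\|\nabla f\|^2,$$

so $(G,\sqrt\kappa)$-BGD holds.

By (7), along any flow,

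$$\frac12\frac d{dt}\|x\|^2\le-\frac b2\|y\|^2-\frac m2z^2+v\|y\|\le\frac{v^2}b-\frac m2\|x\|^2=\frac m4\big(L^2-2\|x\|^2\big).$$

All reachable points therefore lie in the ball $\|x\|\le L$.

**A convex potential.** Set

$$r=3\sqrt{\epsilon/\mu},\qquad s=2mr,\qquad a=\max\left\{\frac{8s}\lambda,\ 4\sqrt{\frac{sL}{bM}}\right\}=\sqrt{\frac\epsilon\beta}\,\max\left\{192,\ 4\sqrt{\frac{24\Lambda}M}\right\}.$$

For $\Lambda\ge3072$ we have $ba\le v/4$. The function $\omega(t)=2s\max\{1-|t|/a,0\}$ is $(\lambda/4)$-Lipschitz. Define

$$V(y)=\frac{\|y\|^2}{2L}+\frac1v\sum_j\int_0^{y_j}\omega(t)\,dt,\qquad\Psi(y,z)=z+V(y).$$

Because $\lambda/(4v)=1/(4L)$, the function $t/L+\omega(t)/v$ is increasing. So $\Psi$ is convex. Because $\sum_jy_j=0$, we may replace $\omega$ by $\omega-\omega(0)$ both in $V$ and in $\sum_jy_j\omega(y_j)$. This gives

$$0\le V(y)\le\frac{\|y\|^2}L,\qquad\frac1v\Big|\sum_jy_j\omega(y_j)\Big|\le\frac{\|y\|^2}{4L}.\tag{9}$$

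**Progress in one run.** Write $\bar\omega=\frac1M\sum_j\omega(y_j)$. Along (8), the terms $-\lambda y_i$ and $vy_i/L$ cancel, leaving

$$\dot\Psi=-mz-\frac\lambda Lzy_i-\frac bL\|y\|^2-\frac bv\sum_jy_j\omega(y_j)+\Big(1-\frac zL\Big)\big(\omega(y_i)-\bar\omega\big).$$

Suppose $-r\le\Psi\le0$. Then $-L\le z\le0$ and $|z|\le r+\|y\|^2/L$. It follows that

$$\frac\lambda L|zy_i|\le\frac b{4L}\|y\|^2+\frac m4|z|,\qquad\frac54m|z|\le s+\frac b{4L}\|y\|^2.$$

Combining these with (9) and $1\le1-z/L\le2$,

$$\dot\Psi\le2\omega(y_i)+\frac1M\sum_j\Big[s-\frac{bM}{4L}y_j^2-\omega(y_j)\Big].$$

Every bracket is nonpositive. If $|y_j|\le a/2$, then $\omega(y_j)\ge s$. Otherwise $bMy_j^2/(4L)\ge s$, by the choice of $a$. Hence

$$\dot\Psi\le4s\cdot\mathbf 1\{|y_i|<a\}\qquad\text{whenever }-r\le\Psi\le0.\tag{10}$$

While $\Psi\le0$ we have $z\le0$, so $\dot y_i\ge v/2-by_i\ge v/4$ whenever $y_i\le a$. Before $\Psi$ first reaches zero, a run thus spends time at most $8a/v$ with $|y_i|<a$. By (10), $\max\{\Psi,-r\}$ rises by at most $\delta=32sa/v$ during that period. Consequently, if $-r\le u<-\delta$, a run that starts with $\Psi\le u$ keeps $\Psi\le u+\delta<0$ for all time.

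**Counting rounds.** Initially $\Psi=-L\le-r$. By convexity and induction, $\Psi\le-r+T\delta$ on $\mathcal R_T$ whenever $T\delta\le r/2$. Such points have $z\le-r/2$, so $f-f^*\ge\mu r^2/4>\epsilon$. Therefore

$$T_{\rm flow}(\epsilon)>\frac r{2\delta}=\frac G{512\mu a}\ge c\,\kappa\min\{\Lambda,\sqrt{M\Lambda}\}.\qquad∎$$

## C Proofs of the Upper Bounds

### C.1 Additional Definitions and Lemmas

At the current model $x$, write $\Delta=f(x)-f^*$ and $W=\frac1M\sum_i\|\nabla f_i(x)\|^2$. Smoothness gives $\|\nabla f(x)\|^2\le2\beta\Delta$. For $\alpha\le1/\beta$ and any vector $g$, it also gives

$$f(x-\alpha g)\le f(x)-\frac\alpha2\|\nabla f(x)\|^2+\frac\alpha2\|g-\nabla f(x)\|^2.\tag{11}$$

**Lemma C.1 (choice of durations).** Let $f$ be $\mu$-strongly convex, let $\nu,Q>0$, and let $k\in\{2,4\}$. Suppose that, for all $\tau\le\bar\tau$, an iteration with parameter $\tau$ satisfies

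$$\mathbb E\|x^+-x^*\|^2\le\|x-x^*\|^2-\nu\tau(\Delta-Q\tau^k).\tag{12}$$

For small $\epsilon$, a fixed schedule of at most $C(Q/\epsilon)^{1/k}/(\nu\mu)$ iterations has an iterate with $\mathbb E\Delta\le\epsilon$.

*Proof.* The quantity $d=\mathbb E\|x-x^*\|^2$ satisfies $d^+\le(1-\nu\mu\tau/2)d+\nu Q\tau^{k+1}$. Put $\epsilon_j=2^j\epsilon$ and $\tau_j=(\epsilon_j/(4Q))^{1/k}$. With $\tau=\tau_j$, this recursion has fixed point $\epsilon_j/(2\mu)$.

Let $J$ be the largest index with $\tau_J\le\min\{\bar\tau,1/(\nu\mu)\}$. Using $\tau_J$, we reach $d\le\epsilon_J/\mu$ in a number of iterations bounded independently of $\epsilon$. For $j=J-1,\dots,0$, a further $\lceil3/(\nu\mu\tau_j)\rceil$ iterations with $\tau_j$ reduce the bound from $2\epsilon_j/\mu$ to $\epsilon_j/\mu$.

Finally, sum (12) over $\lceil2/(\nu\mu\tau_0)\rceil$ more iterations with $\tau_0$. The average of $\mathbb E\Delta$ over them is at most $3\epsilon/4$. Up to constants, the iteration counts form a geometric series with the stated sum. ∎

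### C.2 Proof of Theorem A.2

#### C.2.1 Parallel Training

This is the usual drift argument for FedAvg [2], included to make the dependence on $\Gamma$, $D$ and $F$ explicit. Let every run have duration $\tau$, with $\alpha=\Gamma\tau\le1/(16B\beta)$.

The largest distance $d$ from $x$ along run $i$ satisfies $d\le\tau(\|\nabla f_i(x)\|+\beta d)$. Thus $d\le2\tau\|\nabla f_i(x)\|$. A round gives $x^+=x-\alpha g$, where $g$ is the duration-weighted mean of all gradients used, and

$$\|g-\nabla f(x)\|^2\le4\beta^2\tau^2W.$$

*Non-convex case.* By (11) and BGD,

$$f(x^+)\le f(x)-\frac\alpha4\|\nabla f(x)\|^2+2\alpha\beta^2\tau^2G^2.$$

Take $\tau=\sqrt\epsilon/(4\beta G)$ and sum over $\lceil8F/(\alpha\epsilon)\rceil$ rounds.

*Convex cases.* For any $x'$, convexity and smoothness give

$$\langle\nabla f_i(x'),x-x^*\rangle\ge f_i(x)-f_i(x^*)-\frac\beta2\|x-x'\|^2.$$

So $\langle g,x-x^*\rangle\ge\Delta-2\beta\tau^2W$. Also $\|g\|^2\le4\beta\Delta+8\beta^2\tau^2W$ and $W\le G^2+2\beta B^2\Delta$. Expanding the square,

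$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\Gamma\tau(\Delta-5\beta G^2\tau^2).$$

For convex losses, take $\tau=\sqrt{\epsilon/(10\beta)}/G$ and sum over $\lceil2D^2/(\Gamma\tau\epsilon)\rceil$ rounds. For strongly convex losses, apply Lemma C.1 with $\nu=\Gamma$, $Q=5\beta G^2$ and $k=2$. ∎

#### C.2.2 Symmetric Sweeps

Let $M=2$ and $\beta\tau\le1/8$. Let $i(t)$ be the active loss at time $t\in[0,4\tau]$, so that $i(4\tau-t)=i(t)$. Put $g_i=\nabla f_i(x)$, $A_i=\nabla^2f_i(x)$ and $g=\max_i\|g_i\|$. As above, the displacement $d(t)=x(t)-x$ has norm at most $8\tau g$.

Define $\xi(t)=\int_0^t(g_{i(t')}-\nabla f(x))\,dt'$. Then $\xi(4\tau)=0$ and $\xi(4\tau-t)=-\xi(t)$, so

$$\int_0^{4\tau}A_{i(t)}\xi(t)\,dt=0.\tag{13}$$

With absolute implied constants,

$$d(t)=-\xi(t)+O\big(\tau\|\nabla f(x)\|+\beta\tau^2g\big),\qquad\nabla f_i(x(t))=g_i+A_id(t)+O(\rho\tau^2g^2).$$

Write the result of the sweep as $x^+=x-4\tau(\nabla f(x)+e)$. Integrating and using (13),

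$$\|e\|\le C\beta\tau\|\nabla f(x)\|+C\tau^2(\beta^2g+\rho g^2).$$

Smoothness alone also gives $\|e\|\le8\beta\tau g$. By BGD, $g\le2\max\{G,B\|\nabla f(x)\|\}$. Use the first bound on $e$ if this maximum is $G$, and the second otherwise. Since $\rho\ge\beta^2/G$,

$$\|e\|\le CB\beta\tau\|\nabla f(x)\|+C\rho G^2\tau^2.\tag{14}$$

*Non-convex case.* For small $\tau$, (11) and (14) give

$$f(x^+)\le f(x)-\tau\|\nabla f(x)\|^2+C\rho^2G^4\tau^5.$$

Take $\tau=c\,\epsilon^{1/4}/(G\sqrt\rho)$ and sum over $\lceil2F/(\tau\epsilon)\rceil$ sweeps.

*Strongly convex case.* Put $\alpha=4\tau$. Strong convexity and Young's inequality give

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\alpha\Delta+\frac\alpha\mu\|e\|^2+2\alpha^2\big(\|\nabla f(x)\|^2+\|e\|^2\big).$$

By (14), for small $\tau$ this implies (12) with $\nu=4$, $Q=C\rho^2G^4/\mu$ and $k=4$. Lemma C.1 completes the proof. ∎

### C.3 Proof of Theorem A.4(2)

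The first bound is Theorem A.2(1), with gradient flows as the runs.

For the second, translate so that $x^*=0$, and write $\nabla f_i(x)=A_ix+g_i$. Then $\sum_ig_i=0$ and $\frac1M\sum_i\|g_i\|^2\le G^2$. Put $H=\frac1M\sum_iA_i$, so that $x^\top Hx=2\Delta$. In this proof, $O(\cdot)$ may depend on $M$, $\beta$ and $G$.

Expand a random symmetric sweep in iterated integrals over $[0,2M\tau]$. Among the terms independent of $x$, the first vanishes because $\sum_ig_i=0$. The second vanishes by the symmetry used in (13). Thus

$$x^+=\big(I-2M\tau H+O(\tau^2)\big)x+w+O(\tau^4),\qquad w=-\iiint_{t>t'>t''}A_{i(t)}A_{i(t')}g_{i(t'')}\,dt''\,dt'\,dt.$$

Fix the three times. Write $i=i(t)$, $j=i(t')$ and $\hat g=\mathbb E[g_{i(t'')}\mid i,j]$. The index $i$ is uniform, so Cauchy–Schwarz gives

$$\big|\mathbb E\langle x,A_iA_jg_{i(t'')}\rangle\big|=\big|\mathbb E\langle A_i^{1/2}x,A_i^{1/2}A_j\hat g\rangle\big|\le\sqrt{2\Delta}\,\beta^{3/2}\big(\mathbb E\|\hat g\|^2\big)^{1/2}.$$

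If $t''$ belongs to the same position in the random order as $t$ or $t'$, the last factor is at most $G$. Such times have measure at most $4\tau$. At all other times, $\hat g=-(g_i+g_j)/(M-2)$ if $i\ne j$, and $\hat g=-g_i/(M-1)$ if $i=j$. The last factor is then at most $6G/M$.

The integral of that factor over $t''$ is therefore at most $16\tau G$. The pairs $t>t'$ have area $2M^2\tau^2$, so

$$|\mathbb E\langle x,w\rangle|\le32M^2\tau^3\beta^{3/2}G\sqrt{2\Delta}.$$

Since $w=O(\tau^3)$, expanding the square and applying Young's inequality gives

$$\begin{aligned}\mathbb E\|x^+\|^2&\le\|x\|^2-8M\tau\Delta+2\,\mathbb E\langle x,w\rangle+O(\tau^2\|x\|^2+\tau^6)\\&\le\|x\|^2-4M\tau\Delta+512M^3\beta^3G^2\tau^5+O(\tau^2\|x\|^2+\tau^6).\end{aligned}$$

We have $\|x\|^2\le2\Delta/\mu$. For small $\tau$, inequality (12) therefore holds with $\nu=M$, $Q=CM^2\beta^3G^2$ and $k=4$. Each sweep takes at most $2M$ rounds, so Lemma C.1 gives an iterate with expected error at most $\epsilon$ within

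$$\frac C\mu\left(\frac{M^2\beta^3G^2}\epsilon\right)^{1/4}=C\kappa\sqrt{M\Lambda}$$

rounds. Some realization of that iterate is an $\epsilon$-solution. ∎
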